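# Nearly Optimal Algorithms for Concave-Cost Lot-Sizing with Inventory Bounds, Backlogging and Lost Sales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hwang and van den Heuvel solved the $T$-period lot-sizing problem with inventory bounds, backlogging and concave costs in $O(T^2)$ time. We extend their theorem to the case where $m$ periods allow lost sales at arbitrary linear costs. Production, holding and backlogging costs remain arbitrary concave functions, accessed by evaluation. For integer quantities with total demand $D$, we give an $O(T^2(m+1)\log T\log D)$ algorithm. If backlog is bounded as well, and lost sales are generalized to linear-cost supplies of arbitrary capacities, the time is $O(T^2(m+1)^2\log T\log D)$. Lower bounds on the number of cost evaluations show that both results are optimal up to the logarithmic factors. For real quantities we give polynomial algorithms whose operation counts do not depend on $D$. With linear holding and backlogging costs, their expected time is $O(T^2(m+1))$, which is optimal.

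**Keywords:** Lot-sizing; Inventory bounds; Backlogging; Lost sales; Concave costs; Lower bounds

## 1. Introduction

We study a single item with known demands over $T$ periods and limited storage. Demand may be served from current production, from stock, or late, and all three activities have concave costs. In $m$ of the periods there is a further option, called a *source*, which supplies a limited quantity at a linear cost. A source whose capacity equals the period's demand represents lost sales. Other capacities represent outsourcing or spot purchases.

The uncapacitated problem goes back to Wagner and Whitin [15], and Aggarwal and Park [1] solved its concave-cost version with backlogging in $O(T^2)$ time. Love [12] introduced bounds on inventory and backlog and gave an $O(T^3)$ algorithm. Hwang and van den Heuvel [6, Theorem 1] obtained $O(T^2)$ for bounded inventory and unbounded backlog. None of these models has sources.

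Hwang, van den Heuvel and Wagelmans [7] gave the first polynomial algorithm for lost sales with bounded inventory, without backlogging. With bounded backlogging and outsourcing, Chu et al. [3] obtained $O(T^4\log T)$ for fixed-charge production costs and linear inventory costs. Zhong et al. [16] obtained $O(T^3\log T)$ for those costs in a stockout variant.

For concave inventory costs and capacitated supply, the usual method enumerates sums of capacities forward and backward from regeneration periods (Kırca [8]). It is polynomial when the capacities take a fixed number of values (Koca et al. [10], Papadopoulos [14]) or have bounded additive dimension (Mehiri et al. [13]). However, $m$ unrelated capacities have $2^m$ sums. If the sources carry setup costs, the problem is NP-hard (Florian et al. [4]).

We show that with linear source costs the problem is polynomial for all concave costs covered by [6], and we determine its complexity up to logarithmic factors. To our knowledge no polynomial algorithm was previously available in this generality. The *lost-sales model* is the model of [6] with sources no larger than their periods' demands. The *general model* also permits backlog bounds and arbitrary source capacities. In the following summary, $M=m+1$ and $\tilde O$ hides a factor $\log T\log D$, where $D$ is the total demand.

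| Model | Integer quantities, deterministic time | Real quantities, expected time | Evaluations needed |
|---|---|---|---|
| Lost-sales | $\tilde O(T^2M)$ | $O(T^2M^2)$ | $\Omega(T^2M)$ |
| General | $\tilde O(T^2M^2)$ | $O(T^3M^2)$ | $\Omega(T^2M^2)$ |
| General, linear inventory costs | $\tilde O(T^2M)$ | $O(T^2M)$ | $\Omega(T^2M)$ |

The expected bounds become deterministic at the price of an inverse Ackermann factor $\alpha(T)$. Thus the quadratic bound of [6] holds, in expectation, for every fixed $m$, and it cannot hold when $m$ grows. Since $m\le T$, the last row also improves the bound of [3] to $O(T^3\alpha(T))$ while allowing general concave production costs.

The main new ingredient is an exchange argument showing that the value function has few local minima, because they use nested sets of sources. Counting breakpoints of nonconvex value functions is familiar for explicit piecewise linear costs (see Kolmogorov et al. [11]). Our count does not depend on the number of pieces of the concave costs. We also use Love's extreme point argument and the envelope construction of Galil and Giancarlo [5]. For real quantities, we join forward and backward partial plans by matrix searching, as in [1], [6] and especially [14].

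Section 2 formulates the problem. Sections 3 and 4 treat integer and real quantities, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Problem Formulation and Optimality Properties

The data for period $t=1,\dots,T$ are as follows.

- $d_t\ge0$: demand. We write $D_t=d_1+\dots+d_t$ and $D=D_T$.
- $u_t\ge d_t$: storage capacity after production.
- $u'_t\ge 0$ and $w_t\ge0$: bounds on ending inventory and backlog, with $u'_T=w_T=0$. All other bounds may be infinite.
- $a_t\in[0,D]$ and $c_t$: capacity and unit cost of the source. At most $m\le T$ periods have $a_t>0$.
- $p_t,h_t,b_t$: production, holding and backlogging costs. These are real concave functions on $[0,\infty)$ that vanish at $0$. Fixed charges are allowed.

The general model is

$$\min\ \sum_{t=1}^T\big(p_t(x_t)+c_ty_t+h_t(I_t^+)+b_t(I_t^-)\big)$$

subject to $I_0=0$ and, for all $t$,

$$I_t=I_{t-1}+x_t+y_t-d_t,\qquad x_t\ge0,\qquad 0\le y_t\le a_t,$$

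$$I_{t-1}+x_t\le u_t,\qquad -w_t\le I_t\le u'_t .$$

Here $I^+=\max(I,0)$ and $I^-=\max(-I,0)$. The plan $x_t=d_t$, $y_t=0$ is always feasible.

The lost-sales model has $a_t\le d_t$ for all $t$ and $w_t=\infty$ for $t<T$. For $m=0$ it contains the model of [6]. *Linear inventory costs* means that all $h_t$ and $b_t$ are linear and nonnegative. *No backlogging* means that all $w_t=0$. An arithmetic operation, a comparison or a cost evaluation takes unit time. Logarithms in time bounds are taken to be at least one.

We describe a plan by its cumulative supply. Split period $t$ into a *production step* $2t-1$ and a *supply step* $2t$, where step $k$ leads from node $k-1$ to node $k$. A plan is then a *path* of *levels*

$$X_0=0,\qquad X_{2t-1}=X_{2t-2}+x_t,\qquad X_{2t}=X_{2t-1}+y_t .$$

The *move* $X_k-X_{k-1}$ has cost $f_k$, where $f_{2t-1}=p_t$ on $[0,\infty)$ and $f_{2t}(y)=c_ty$ on $[0,a_t]$. The level $X_k$ has cost $H_k$, where $H_0=0$ on $\{0\}$ and

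$$H_{2t-1}(z)=0\quad\text{on }[0,\min(D,D_{t-1}+u_t)],$$

$$H_{2t}(z)=h_t((z-D_t)^+)+b_t((z-D_t)^-)\quad\text{on }[0,D]\cap[D_t-w_t,D_t+u'_t].$$

All functions equal $+\infty$ outside their domains.

The *anchors* of node $k$ are the endpoints of the domain of $H_k$, together with $D_t$ if $k=2t$. There are $K\le5T+1$ anchors in total. A *cell* is the closed interval between consecutive anchors of a node, so $H_k$ is concave on each cell. A move is *rigid* if it is $0$, or if it is $a_t$ at step $2t$. Other moves are *free*.

Fix a cell, or an anchor, at each node. The corresponding paths form a polytope on which the cost is concave, so its minimizers form a union of faces. The set of optimal paths is therefore nonempty and compact. Let $X^*$ be the optimal path for which $(X_{2T},\dots,X_0)$ is lexicographically smallest. The following property is essentially due to Love [12].

**Property 1.** Between consecutive visits to anchors, $X^*$ makes at most one free move. In particular, $X^*$ is integral if the demands, source capacities and finite bounds are integers.

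*Proof.* Suppose that steps $i<j$ are free and that $X_i^*,\dots,X_{j-1}^*$ are not anchors. Shift these levels by $\pm\delta$ for a small $\delta>0$. Both paths are feasible, and by concavity their average cost is at most the optimum. Both are thus optimal, and the lower one contradicts the choice of $X^*$. Integrality follows because anchors and rigid moves are then integral. □

The next property applies in either direction of time.

**Property 2.** Consider partial paths that end at distinct levels of one node. Suppose that each starts at an anchor, its *root*, and visits no other anchor. Suppose also that, of any two, the one with the lower end is nowhere above the other. Then they form at most $2K+1$ consecutive *groups* such that the paths of a group have the same root and afterwards pass through the interiors of the same cells.

*Proof.* Order the paths by their ends. Separate consecutive paths $P,P'$ if, at some common node $j$, we have $P_j<P'_j$ and $[P_j,P'_j]$ contains an anchor. At a fixed node, these intervals have disjoint interiors for different pairs. Hence each anchor separates at most two pairs.

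Suppose $P,P'$ are not separated. At their first common node one of them is at its root, so the other is at the same anchor. At every subsequent node neither is at an anchor, and no anchor lies between them. □

## 3. Integer Quantities

In this section the demands, source capacities and finite bounds are integers. By Property 1 we may restrict all levels to integers. We first analyze the ordinary pseudopolynomial recursion and then implement it implicitly.

### 3.1 A Dynamic Programming Recursion

Let $U_k(z)$ be the minimum cost of reaching level $z$ at node $k$. Then $U_0=H_0$ and

$$G_k(z)=\min_x\{U_{k-1}(x)+f_k(z-x)\},\qquad U_k=G_k+H_k. \tag{1}$$

The optimum is $U_{2T}(D)$. The domains of these functions are integer intervals, computable in $O(T)$ total time. Let $\xi_k(z)$ be the smallest minimizer in (1).

A point $z$ in the domain of a function $F$ is a *kink* if $F(z-1)+F(z+1)>2F(z)$. It is a *$c$-valley* if

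$$F(z)-F(z-1)<c\le F(z+1)-F(z).$$

Every $c$-valley is a kink, and a convex function has at most one $c$-valley.

**Lemma 1.** The following statements hold, even if $U_{k-1}$ is replaced by an arbitrary function on a bounded integer interval.

(a) A kink of $U_k$ that is not an anchor is a kink of $G_k$.

(b) If $z$ is a kink of $G_k$, then $\xi_k(z)$ is a kink of $U_{k-1}$ and the move $z-\xi_k(z)$ is rigid.

(c) At a supply step, $\xi_k$ is nondecreasing.

(d) At a production step, $\xi_k(z)<z$ implies that $\xi_k(z)$ is a kink of $U_{k-1}$. Moreover, $U_k$ has at most two more $c$-valleys than $U_{k-1}$.

*Proof.* (a) The levels $z-1,z,z+1$ lie in one cell, on which $H_k$ is concave.

(b) Let $x=\xi_k(z)$. If $x$ is not a kink, add the two inequalities

$$G_k(z\pm1)\le U_{k-1}(x\pm1)+f_k(z-x).$$

If the move is free, add the two inequalities

$$G_k(z\pm1)\le U_{k-1}(x)+f_k(z-x\pm1).$$

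In either case it follows that $z$ is not a kink.

(c) Here $\xi_{2t}(z)$ is the smallest minimizer of $U_{2t-1}(x)-c_tx$ on $[z-a_t,z]$. If $z<z'$ and $\xi_k(z')<\xi_k(z)$, both minimizers lie in both windows, a contradiction.

(d) If $x=\xi_k(z)<z$, then $x-1$ is strictly worse than $x$ in (1), and $x+1$ is no better. Adding these inequalities and using the concavity of $f_k$ shows that $x$ is a kink.

Now let $z$ be a $c$-valley of $U_k$ other than the at most two anchors. It is a $c$-valley of $G_k$, and (b) gives $G_k(z)=U_{k-1}(z)$. Since $G_k\le U_{k-1}$, it is also a $c$-valley of $U_{k-1}$. □

The next lemma is the key to the algorithm.

**Lemma 2.** For every $t$ and every real $c$:

(a) $U_{2t}$ has at most $(2K+1)(m+1)$ $c$-valleys.

(b) With no backlogging, or with linear inventory costs, it has $O(T)$ $c$-valleys.

(c) In the lost-sales model, it has $O(T)$ $c$-valleys above $D_t$.

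*Proof.* Put $k=2t$. From each valley, follow the predecessors $\xi$ back to the first anchor encountered, and call this path its *trace*. By Lemma 1(a,b), all moves of a trace are rigid. By Lemma 1(c), the traces satisfy the assumptions of Property 2. We say that a trace *uses* a source if its move there equals the capacity.

Let $z<z'$ be valleys with traces $P,P'$. Let $s$ be a step of both traces that has a source, and suppose that $P_j,P'_j$ are interior to the same cell for $j=s,\dots,k$. We claim that

$$\text{if $P$ uses the source at step $s$, then so does $P'$.} \tag{2}$$

Otherwise, lower $P$ by one and raise $P'$ by one at nodes $s,\dots,k$. Both paths remain feasible. Only the moves at step $s$ change, and their cost changes cancel. Since $P_j\le P'_j$, concavity gives

$$H_j(P_j-1)+H_j(P'_j+1)\le H_j(P_j)+H_j(P'_j).$$

Thus $U_k(z-1)+U_k(z'+1)\le U_k(z)+U_k(z')$. This yields the contradiction

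$$c\le U_k(z'+1)-U_k(z')\le U_k(z)-U_k(z-1)<c,$$

and proves (2).

Within a group, the sets of used sources are nested by (2). They are distinct because the traces have the same root and different ends. A group therefore has at most $m+1$ members, which proves (a).

With no backlogging, each node has at most one cell. In the lost-sales model, inventory never increases along a rigid path, so a trace ending above $D_t$ stays in the holding cell at all even nodes after its root. In both settings (2) applies to any two of the traces being counted, at any common step.

Charge each consecutive pair within a group to a source used by the upper trace but not the lower. If two pairs were charged to one source, the upper trace of the first pair and the lower trace of the second would violate (2). There are therefore at most $2K+1+m$ valleys. This proves (c) and the first case of (b).

With linear inventory costs, every $H_j$ is convex. Fix a root, and consider the cheapest way to reach level $z$ at node $k$ through that root, with no production after it. This is a convex function of $z$, since sums and infimal convolutions preserve convexity on the integers. It is at least $U_k$, with equality at every valley having that root. Each such valley is thus a $c$-valley of this convex function, so there is at most one per root. □

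### 3.2 Convexifying the Backlog

Lemma 2(c) does not bound the valleys below $D_t$. In the lost-sales model we remove them as follows. After computing the function at node $2t$, for $t<T$, replace its restriction to $\{0,\dots,D_t\}$ by its lower convex envelope. Then continue with (1).

**Lemma 3.** In the lost-sales model, the modified recursion computes the optimal value, and following its smallest minimizers back from $D$ gives an optimal plan. Convexification creates no kink outside the anchors. Every function passed to the next step has $O(T)$ $c$-valleys for each $c$.

*Proof.* Write $F\sim_\theta F'$ if $F=F'$ at all levels $z\ge\theta$ and

$$\min_{0\le z\le\theta}\{F(z)+\varphi(z)\}=\min_{0\le z\le\theta}\{F'(z)+\varphi(z)\}$$

for every concave $\varphi$ on $[0,\theta]$. Convexification on $[0,\theta]$ preserves this relation. Indeed, the envelope plus $\varphi$ is minimized at a vertex of the envelope, the values at vertices are unchanged, and $\theta$ is a vertex.

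Suppose that the original and modified functions at node $2t-2$ are related by $\sim_\theta$, where $\theta=D_{t-1}$. Consider the production step. For a target $z\ge\theta$, predecessors $x\le\theta$ enter through the concave function $p_t(z-x)$, so the two results agree at $z$. When minimizing $G_{2t-1}+\varphi$ over $z\le\theta$, a predecessor $x$ enters through

$$\min_{x\le z\le\theta}\{p_t(z-x)+\varphi(z)\}=\min\{\varphi(x),\ p_t(\theta-x)+\varphi(\theta)\},$$

which is concave in $x$. Thus the production step preserves $\sim_\theta$, and so does adding $H_{2t-1}$.

At the supply step we have $\theta+a_t\le D_t$. Targets $z\ge D_t$ therefore have only predecessors $x\ge\theta$, where the functions agree. When minimizing $G_{2t}+\varphi$ over $z\le D_t$, a predecessor $x\le\theta$ enters through the concave function

$$\min\{\varphi(x),\ c_ta_t+\varphi(x+a_t)\}.$$

The two results are thus related by $\sim_{D_t}$. For $t<T$, adding $H_{2t}$ preserves the relation, because $H_{2t}$ is concave on $[0,D_t]$. By induction, the values at node $2t$ are correct at all levels $z\ge D_t$, including the final value.

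A kink of the envelope below $D_t$ is a vertex. It is therefore a kink of the function before convexification, with the same value. The envelope has at most one $c$-valley below $D_t$, so the valley bound follows from Lemmas 2(c) and 1(d).

Finally, follow smallest minimizers back from $D$. We show by backward induction that every visited level $x<D_t$ at node $2t$ is a kink, so that its value was not changed by convexification. This is clear if $x=0$. If the next production is positive, it follows from Lemma 1(d). Otherwise the level at node $2t+2$ lies strictly between $0$ and $D_{t+1}$ and is a kink by induction. Neither it nor the level $x$ at node $2t+1$ is an anchor, so two applications of Lemma 1(a,b) give the claim. The recovered path therefore has the computed cost. □

### 3.3 An Improved Implementation

We use the modified recursion in the lost-sales model and (1) otherwise, writing $U_k$ in both cases. Let $\mu\ge T$ bound the number of $c$-valleys at every node. By Lemmas 1–3, we may take $\mu=O(T(m+1))$ in general. We may take $\mu=O(T)$ in the lost-sales model, with no backlogging, or with linear inventory costs.

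For each node we store:

- a sorted subset $S_k$ of the domain of $U_k$, containing all kinks and all anchors in that domain;
- the values $U_k(z-1),U_k(z),U_k(z+1)$ for $z\in S_k$;
- a table that reduces the evaluation of $U_k$ at any level to one lookup and at most one evaluation of $U_{k-1}$.

The tables will have size polynomial in $T$. Any value $U_k(z)$ can then be obtained in $O(T\log T)$ time, which we call a *full evaluation*. Below, $U=U_{k-1}$, $S=S_{k-1}$ and $\xi=\xi_k$.

**Computing a production step.** By Lemma 1(d),

$$G_k(z)=\min\{U(z),E(z)\},\qquad E(z)=\min_{x\in S,\ x\le z}\{U(x)+p_t(z-x)\}.$$

We tabulate the smallest minimizer of $E$ by the method of [5]. For $x<x'$, the difference $p_t(z-x)-p_t(z-x')$ is nonincreasing in $z\ge x'$. If we insert the members of $S$ in increasing order, a new member $x'$ is therefore strictly best on an initial segment of $[x',D]$.

Keep the intervals of the current envelope on a stack, leftmost on top. To insert $x'$, output the parts to the left of $x'$, remove the intervals that it wins completely, and perform one binary search in the next interval. This takes $O(|S|\log D)$ total time and gives at most $2|S|$ intervals.

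By Lemma 1(b), $S$ contains all kinks of $G_k$. The required values of $G_k$ follow from the table and the stored values of $U$.

**Computing a supply step.** If $a_t=0$, then $G_k=U$. Otherwise put $a=a_t$ and $g(x)=U(x)-c_tx$. The stored values identify all $c_t$-valleys of $U$. The smallest minimizer $\xi(z)$ of $g$ on $[z-a,z]$ is a valley or an endpoint of this window. If $i$ valleys are at most $\xi(z)$, define

$$
r(z)=\begin{cases}
3i&\text{if $\xi(z)$ is a valley},\\
3i+1&\text{if $\xi(z)=z-a$ is not a valley},\\
3i+2&\text{if $\xi(z)=z$ is not a valley}.
\end{cases}
$$

The function $r$ is nondecreasing. Since $\xi$ is nondecreasing, the only possible violation is $z<z'$ with $r(z)=3i+2$ and $r(z')=3i+1$. In that case

$$g(\xi(z)-1)>g(\xi(z)),\qquad g(\xi(z'))\le g(\xi(z')+1).$$

The smallest minimizer of $g$ on $[\xi(z),\xi(z')]$ would then be a valley, although this interval contains none.

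One value $r(z)$ requires two full evaluations and a range-minimum query in a balanced tree of the valleys. Binary search therefore finds all $O(\mu)$ changes of $r$ in $O(\mu T\log T\log D)$ time. These changes form the table, since $z$ and $r(z)$ determine $\xi(z)$.

By Lemma 1(b), all kinks of $G_k$ belong to

$$S'=\{x\in S:\xi(x)=x\}\ \cup\ \{x+a:x\in S,\ \xi(x+a)=x\}.$$

If $x$ contributes to both sets, then $g(x-1)>g(x)\le g(x+1)$, so $x$ is a valley. Hence

$$|S'|\le|S|+\mu. \tag{3}$$

Let $z\in S'$. If $r(z\pm1)=r(z)$, then $\xi(z\pm1)$ is within one unit of $\xi(z)\in S$, and its value is already stored. The remaining $O(\mu)$ neighbors are handled by full evaluations.

**Completing a node.** Add $H_k$ to the stored values, discard the infeasible levels, and insert the reachable anchors using $O(1)$ full evaluations. Lemma 1(a) shows that this gives a valid set $S_k$.

In the modified recursion, all vertices of the backlog envelope belong to $S_k$. We compute the envelope by a linear scan, store it as a table, and update the stored values by interpolation. By Lemma 3, $S_k$ still contains all kinks.

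By (3), every $S_k$ has $O(T+m\mu)$ elements. Each of the $2T$ steps takes $O((T+m\mu)(\log T+\log D))$ time. Each of the at most $m$ sources takes a further $O(\mu T\log T\log D)$ time. Recovering a plan requires $O(T)$ full evaluations. Substituting the bounds on $\mu$ gives our main result.

**Theorem 1:** Suppose that the demands, source capacities and finite bounds are integers.

(a) The lost-sales model with concave production, holding and backlogging costs can be solved in $O(T^2(m+1)\log T\log D)$ time.

(b) The general model can be solved in $O(T^2(m+1)^2\log T\log D)$ time. With no backlogging, or with linear inventory costs, the bound in (a) applies.

## 4. Real Quantities

Binary search on levels is no longer available. Instead, we generate rigid paths from the anchors in both directions and join them by one move, as Property 1 permits. Two pruning rules keep the number of paths polynomial.

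### 4.1 Generating Rigid Paths

A *sweep* processes the nodes in forward or backward order. We use one forward sweep with all anchors as roots, and a separate backward sweep for each anchor.

A *label* is a rigid path from a root that visits no further anchor. We store its parent, its current level $x$ and its value $v$. The value is the root's initial value plus all subsequent move and level costs. A backward root $z$ at node $k$ has initial value $H_k(z)$. A forward root has the cost of some path from node $0$ to it, supplied in Section 4.2.

A label also carries two slopes $\lambda$ and $\rho$, initially $-\infty$ and $+\infty$. We maintain the following conditions for all sufficiently small $\delta>0$.

- If $\lambda>-\infty$, a feasible path from the same root, nowhere above the label, reaches $x-\delta$ with value at most $v-\lambda\delta$.
- If $\rho<+\infty$, a feasible path from the same root reaches $x+\delta$ with value at most $v+\rho\delta$.

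**Extending the labels.** At a step without a source, each label has one child with unchanged data. At a source, denote the two rigid moves in the direction of the sweep by $e<e'$, and their cost per unit by $\gamma$. Thus $(e,e',\gamma)$ is $(0,a_t,c_t)$ going forward and $(-a_t,0,-c_t)$ going backward. A label $(x,v,\lambda,\rho)$ has the possible *low* and *high* children

$$\big(x+e,\ v+\gamma e,\ \lambda,\ \min(\rho,\gamma)\big),\qquad \big(x+e',\ v+\gamma e',\ \max(\lambda,\gamma),\ \rho\big).$$

The new slopes are valid because a low move can be increased and a high move can be decreased. We suppress children by two rules.

*Rule 1.* Suppress the low child if $\lambda\ge\gamma$, and the high child if $\rho<\gamma$.

*Rule 2.* Consider any two labels with levels $x<x'\le x+a_t$ and values $v,v'$. If $v-\gamma x\le v'-\gamma x'$, suppress the low child of $x'$. Otherwise suppress the high child of $x$.

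Rule 2 takes linear time using sliding-window minima. It ensures that the children of distinct labels retain the strict order of their parents. Hence Property 2 applies to each sweep.

**Completing a node.** Discard the children at infeasible levels or at anchors, and add $H_k$ to the remaining values. Let $x_1<\dots<x_n$ be the remaining levels in one cell. Put $\sigma_0=+\infty$, $\sigma_n=-\infty$, and

$$\sigma_i=\frac{H_k(x_{i+1})-H_k(x_i)}{x_{i+1}-x_i}\qquad(1\le i<n).$$

For the label at $x_i$, add $\sigma_i$ to $\lambda$ and $\sigma_{i-1}$ to $\rho$. Concavity of $H_k$ on the cell preserves both conditions. With linear inventory costs, we instead add the slope of the cell to both numbers. Finally, insert the roots of the sweep at this node.

**Lemma 4.** At every node, a sweep with $R$ roots has at most $R+m(m+1)(2K+1)$ labels. In the lost-sales model, or with no backlogging, a backward sweep has at most $1+m(m+1)$ labels. With linear inventory costs, there are at most $m+1$ labels per root.

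*Proof.* Apart from new roots, the number of labels increases only when a label *splits*, that is, retains both children. By Rule 1, this requires $\lambda<\gamma\le\rho$.

Let $P$ be below $P'$ in one group. Suppose that at a previously processed source, $P$ made the high move and $P'$ the low move. Immediately after that move, $\lambda(P)\ge\rho(P')$. Subsequent moves never decrease $\lambda$ or increase $\rho$. At each node from then on, the two paths occupy positions $i<i'$ in one cell, and $\sigma_i\ge\sigma_{i'-1}$. The inequality therefore persists, so $P$ and $P'$ cannot both split.

It follows that the splitting labels of a group have strictly nested sets of high moves. At most $m+1$ labels per group split at each source, which gives the first bound.

With no backlogging, all labels of a backward sweep pass through the same cells, so they can be treated as one group. In the lost-sales model, a backward root at level $0$ has no descendants. Every other root has nonnegative inventory, and inventory cannot decrease when a rigid path is followed backward. Again there is one group, which gives the second bound.

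With linear inventory costs, let $P$ be below $P'$ and have the same root. When they separate, $\rho(P)\le\lambda(P')$. Moves preserve this inequality, and so do nodes, since $H_k$ is convex. At most one label per root therefore splits at each source. □

### 4.2 Joining the Paths

First perform all backward sweeps and store their labels. Their union can be kept sorted in linear time per node, since the low children and the high children each form a sorted list.

Set $F=0$ at the anchor of node $0$ and $F=\infty$ at all other anchors. For $k=1,\dots,2T$, perform the following steps.

*Step 1.* For every backward label at node $k$, with level $z$ and value $v'$, compute

$$v'+\min\{v+f_k(z-x)\}, \tag{4}$$

where the minimum is over the forward labels $(x,v)$ at node $k-1$. Lower $F$ at the backward label's root to this value if it is smaller.

*Step 2.* Extend the forward sweep to node $k$. Its new roots are the anchors of node $k$ with finite $F$, and their initial values are given by $F$.

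**Lemma 5.** The final value of $F$ at node $2T$ is the optimum.

*Proof.* Every finite value of $F$ is the cost of a feasible path. We prove by induction that $F$ equals the prefix cost of $X^*$ at each anchor visited by $X^*$. This prefix cost is minimal because $X^*$ is optimal.

Between two consecutive visits, let $k$ be the free step, or any step if none is free. It suffices to show that the rigid part before $k$ survives the forward sweep, and that the rigid part after $k$ survives the backward sweep of its end anchor. Step 1 then finds the required value.

Suppose that a child on one of these parts is suppressed.

- If it is a high child, its level can be reached at strictly smaller cost. Under Rule 1, use the path to $x+\delta$ and the move $e'-\delta$. Under Rule 2, use the competing label. Either contradicts the optimality of $X^*$.
- If it is a low child, its level can be reached at no greater cost from a lower level. Under Rule 1, use the path to $x-\delta$ and the move $e+\delta$. Under Rule 2, use the competing label.

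In the second case, substitute this partial path into $X^*$. For a forward sweep, the new path is lower at the last node where it differs from $X^*$. For a backward sweep, the replacement has the same root and is nowhere higher, by the condition on $\lambda$ or by preservation of order. Both contradict the choice of $X^*$. □

At a supply step, (4) is a sliding-window minimum. At a production step, order the rows by increasing $z$ and the columns by decreasing $x$. By concavity, the entries $v+p_t(z-x)$ with $x\le z$ form a Monge staircase matrix. The row minima of such a matrix with $N$ rows and columns can be found in $O(N\alpha(N))$ deterministic time (Klawe and Kleitman [9]), or in $O(N)$ expected time by an algorithm that is always correct (Chan [2]).

The total expected time is thus $O(TN)$, where $N$ bounds the number of labels of all $K+1$ sweeps at one node. Stored minimizers and parents give the plan. Lemma 4 now yields the following theorem.

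**Theorem 2:** For real data, an optimal plan can be found in expected time

(a) $O(T^2(m+1)^2)$ in the lost-sales model, or in the general model with no backlogging;

(b) $O(T^2(m+1))$ in the general model with linear inventory costs;

(c) $O(T^2+T^3m^2)$ in the general model.

Each bound holds deterministically with an additional factor $\alpha(T)$.

## 5. Lower Bounds

We now count only evaluations of the concave cost functions. All other data and computation are free. Algorithms may be randomized and must return the optimal value with probability at least $2/3$. The bounds also apply to finding an optimal plan, whose value takes $O(T)$ further evaluations.

**Lemma 6.** Suppose that an instance has $N$ variants, each with a smaller optimum and differing from it only in the cost functions. If each evaluation distinguishes at most two variants from the instance, then every algorithm makes at least $N/6$ expected evaluations on the instance.

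*Proof.* Run the algorithm on the instance and on one variant with the same random choices. The runs agree until a distinguishing evaluation is made. Their correct answers differ, so such an evaluation occurs with probability at least $1/3$. Sum over the variants. □

Since $m\le T$ is only an upper bound on the number of sources, we may assume $m\le T/2$ at the loss of a constant factor. We also take $T$ sufficiently large. By Property 1, it suffices to consider integer plans. Unspecified demands, source capacities and inventory costs are zero, and unspecified bounds are absent. Unspecified production has a prohibitively large setup cost.

### 5.1 The Lost-Sales Model

Put $q=m+1$, $n=\lfloor(T-m)/3\rfloor$, $D=nq$ and $Q=q(q+1)/2$. The horizon has four phases.

1. There are $n$ periods. The $i$th has storage capacity $iq$ and production cost $iQ+Dx$ for $x>0$.
2. There are $m$ periods. The $j$th has one unit of demand, which may be lost at cost $D+j$.
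3. There are $n$ periods with demands $1,q,\dots,q$ and backlogging cost $q$ per unit. Their cumulative demands are $q,2q,\dots,nq$.
4. The remaining periods, at least $n$ of them, have production cost $p(x)=Dx-x(x-1)/2$ at $x=0,\dots,D$. This function is interpolated linearly and is constant beyond $D$.

Define the increasing function $A$ by $A(iq+y)=iQ+y(y+1)/2$ for $0\le y<q$. Suppose that a plan supplies $z$ units in the first two phases. If its last production there is in period $i$ (with $i=0$ if there is none) and it loses $y$ units, then $z\le iq+y$. Its supply cost in these phases is thus at least $Dz+A(iq+y)\ge Dz+A(z)$. The last value is attained for every $z=0,\dots,D$.

The backlogging cost is $B(z)=q\sum_{i=1}^n(iq-z)^+$. For $z=iq+y<D$ with $0\le y<q$,

$$(A+B)(z+1)-(A+B)(z)=y+1-q(n-i)=z+1-D.$$

Writing $x=D-z$, we obtain

$$A(z)+B(z)=nQ+x(x-1)/2.$$

By subadditivity, the last phase costs at least $p(x)$, with equality if any single period produces all $x$ units. The optimum is therefore $D^2+nQ$. It is attained for every $x=0,\dots,D$ and every choice of production period in the last phase.

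Choose such a period and an integer $x\in[1,D-1]$. Lower that period's production cost at $x$ by $1/2$ and interpolate again. The function remains concave and nondecreasing, the optimum decreases, and only arguments in $(x-1,x+1)$ are affected. Lemma 6 applies with

$$N\ge n(D-1)=\Omega(T^2(m+1)).$$

### 5.2 The General Model

For $m<9$ the preceding bound suffices. Otherwise put $q=\lfloor m/3\rfloor-1$, $L=q^2$, $n=\lfloor T/20\rfloor$ and $Z=nL$. Define

$$R_r(z)=(z\bmod r)\big(r-(z\bmod r)\big).$$

This function is even, $r$-periodic and nonnegative, and it vanishes exactly at the multiples of $r$. The sum $z^2+R_r(z)$ is the linear interpolation of $z^2$ at those multiples. In particular,

$$R_L(z)=Lz-z^2+2L\sum_{i=1}^n(z-iL)^+\qquad(0\le z\le Z). \tag{5}$$

**Blocks.** A *block of weight $\omega$* has $2n$ periods. The first $n$ impose $0\le I\le Z$ and have holding cost $\omega(LI-I^2)/n$, interpolated between integers. The last $n$ each have demand $L$ and holding cost $2\omega L$ per unit. By (5), a plan entering with inventory $z\in[0,Z]$ pays $\omega R_L(z)$ and leaves with inventory $z-Z$.

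**Connectors.** A *connector* has $q+1$ periods, each with a source. The first source has capacity $Z$ and a unit cost so negative that every optimal integer plan uses it fully. The others represent the $q$ pieces of a prescribed convex piecewise linear function. A connector thus turns inventory $z-Z$ into $z+y$, at the prescribed cost of $y$ plus a constant.

We use two functions. The first is $C(y)=R_q(y)-R_L(y)$ on $[0,L]$. It equals $y^2+R_q(y)-Ly$, so it is convex with $q$ pieces. The second, $C'$, interpolates $-R_q(y)=y^2-qy$ at $y=0,\dots,q$.

The instance starts and ends with a period of free production. Between them are four blocks of weights $\omega,q^2,1,\omega$, joined by connectors with functions $q^2C,C',C$. This uses $3q+3\le m$ sources and $8n+3q+5\le T$ periods. Idle periods fill the rest of the horizon. The total demand is $4Z$.

Let $z_1,\dots,z_4$ be the inventories on entering the blocks, so that $z_{i+1}=z_i+y_i$. Up to a constant, the cost is

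$$\omega R_L(z_1)+q^2\big(C(y_1)+R_L(z_2)\big)-R_q(y_2)+\big(R_L(z_3)+C(y_3)\big)+\omega R_L(z_4).$$

For sufficiently large $\omega$, every optimal integer plan has $z_1$ and $z_4$ divisible by $L$. Then $R_L(z_2)=R_L(y_1)$, $R_L(z_3)=R_L(y_3)$, and $q$ divides $y_1+y_2+y_3$. The cost reduces to

$$q^2R_q(y_1)-R_q(y_2)+R_q(y_1+y_2).$$

This is zero if $q$ divides $y_1$. Otherwise it is positive, since $R_q(y_1)\ge1$ and $R_q(y_2)\le q^2/4$.

Write any integer $z\in[1,Z-1]$ as $z=iL+jq+y$ with $0\le j,y<q$. The choices

$$z_1=iL,\qquad y_1=jq,\qquad y_2=y,\qquad z_4=(i+1)L$$

give an optimal plan with $z_3=z$.

Now choose one of the first $n$ periods of the third block, lower its holding cost at $z$ by $1/n$, and interpolate again. Its second differences were $-2/n$, so it remains concave. The optimum decreases, and only arguments in $(z-1,z+1)$ are affected. Lemma 6 applies with $N=n(Z-1)=\Omega(T^2m^2)$.

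**Theorem 3:** Let $0\le m\le T$, and suppose that the concave costs are accessible only by evaluation. In the worst case, every algorithm that is correct with probability at least $2/3$ needs an expected number of evaluations of

(a) $\Omega(T^2(m+1))$ in the lost-sales model, even with linear inventory costs;

(b) $\Omega(T^2(m+1)^2)$ in the general model.

Both bounds hold for integer quantities with $D=O(T^3)$.

## 6. Conclusion

The concave-cost theorem of Hwang and van den Heuvel extends to lost sales, and to linear-cost sources of arbitrary capacities, without restricting the concave costs. For integer quantities and costs accessed by evaluation, the complexity is $T^2(m+1)$ in the lost-sales model and $T^2(m+1)^2$ in the general model, up to a factor $\log T\log D$. With a source in every period, the exponents are therefore three and four.

For real quantities, our expected running time matches the lower bound when inventory costs are linear. With concave inventory costs, it remains open whether the bounds of Theorem 1 can be attained without dependence on $D$. Our lower bounds use backlogging, so they also leave open the exact complexity of the case without it.
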